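# Gatekeepers with a Waiting Room: The Structure of Optimal Transfers

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent who fails to resolve a customer's request can try again, accompany the customer to an expert (a warm transfer), or pass the customer on at once (a cold transfer). Dada, Hathaway and Kagan (2026) show that, with one agent and no waiting room, an optimal policy needs at most four decision rules across all attempts. We study the problem with $k$ agents who share a waiting room of capacity $N$. For one agent and every $N$, we prove that cold transfers are governed by queue-length thresholds; setting $N=0$ recovers their theorem. For any $k$, we prove that an exactly optimal policy uses at most four rules per agent at all queue lengths farther than a constant from both $0$ and $N$. This holds for almost all parameter values, with an aperiodicity condition when $k\ge2$, and the constant does not depend on $N$. The boundary exception is necessary: for every $N\ge1$, one agent may need $2^{N+1}+1$ rules.

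**Key words:** Gatekeepers, Queueing Control, Pooling, Dynamic Programming

## 1 Introduction

Front-line service agents work through a list of possible solutions, and after each failure they must decide whether to involve an expert. Another attempt may save the expert's fee, but it uses time that could go to other customers.

Dada, Hathaway and Kagan (2026), hereafter DHK, model this decision as a dynamic program. Their main structural result, Theorem 3, states that the preferred transfer mode is the same at every attempt and that at most four decision rules occur in an optimal policy. Two common features of service desks lie outside that theorem:

- **Customers wait.** DHK examine a waiting room numerically, with two attempts and no warm transfers.
- **Agents are pooled.** With a common queue, an agent's best action may depend on what every colleague is doing. DHK regard this case as intractable and split the traffic among separate agents.

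We add both features in §3, keeping both transfer modes and any number of attempts. In §4 we characterize the optimal policy through the price of an agent's time. In §5 we give a guarantee for a simple heuristic and work through an example. Proofs are in the electronic companion (EC) that follows the references.

The paper makes three contributions. First, for one agent and any capacity $N$, we show that cold transfers follow queue-length thresholds. DHK's Theorem 3 follows from the case $N=0$. Second, and principally, we extend the four-rule conclusion to pooled agents at all but a bounded number of queue lengths. This requires generic parameters and, for several agents, aperiodic handling times. Third, we show that the exceptional queue lengths cannot be eliminated.

## 2 Overview and Related Literature

### 2.1 Overview

Table 1 compares the results with those of DHK.

**Table 1. Structure of an Optimal Policy**

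| Setting | DHK | This paper |
|---|---|---|
| One agent, $N=0$ | At most four rules | Recovered from Theorem 1 |
| One agent, any $N$ | Numerical study of a special case | Cold-transfer thresholds (Theorem 1); possibly $2^{N+1}+1$ rules (Theorem 3) |
| $k$ pooled agents | Not analyzed | At most four rules away from the boundaries, for regular, aperiodic instances (Theorem 2) |

### 2.2 Related Research

**Gatekeepers and Transfers.** Shumsky and Pinker (2003) study referral incentives, and Hathaway et al. (2023) study transfer behavior under congestion. Ata and Kaşıkaralar (2026) treat many-agent routing with transfers by a diffusion approximation. There, transfers occur with given probabilities, whereas here they are chosen.

**Control of Service Duration.** That service should shorten as a queue grows is a familiar conclusion; see Deshmukh and Jain (1977), Stidham and Weber (1989), Brouns and van der Wal (2003), Hopp et al. (2007) and Alizamir et al. (2013). Elmachtoub et al. (2026) choose service depth jointly with priorities. Theorem 1 belongs to this tradition. Warm transfers add a way of stopping that itself takes random time, and Theorem 3 shows that this choice need not be monotone. We know of no earlier counterpart of Theorem 2.

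**Related Dynamic Programming Analyses.** Several of our tools are borrowed. Working with differences of relative costs follows George and Harrison (2001). Measuring loss against a static plan follows Harrison (2003), and comparing an optimal path with a nearly lossless one is the turnpike idea of Radner (1961). The drift estimates are of the type in Hajek (1982). Exponential bounds for switching at a half-full buffer appear, for batteries, in Srivastava and Koksal (2013). Such bounds establish near-optimality. Theorem 2 identifies exactly optimal actions, including those in states that are almost never visited.

## 3 Live-Agent Model

### 3.1 Resolution Process

A request allows $S\ge2$ ordered attempts. Attempt $s$ takes $\tau_s\ge1$ periods and succeeds with conditional probability $\rho_s$, where $0<\rho_s<1$ for $s<S$ and $\rho_S=1$. In every period each agent finds an expert available ($A=1$) with probability $a\in(0,1)$, and unavailable ($A=0$) otherwise. After attempt $X$ fails, the agent has three actions.

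**Continue:** Begin attempt $X+1$.

**Warm Transfer:** Pay $c^w>0$, wait for the first period with $A=1$ (possibly the current one), and then spend $\tau_w\ge1$ periods on the handoff.

**Cold Transfer:** Pay $c^c>c^w$ and become free at once.

There are $k$ agents and $N$ waiting places. A period has four steps.

1. A customer arrives with probability $q\in(0,1)$, and attempt outcomes and availabilities are revealed. All these draws are independent. The number of customers waiting, including the arrival, is $Q\in\{0,\dots,N+1\}$.
2. The firm chooses an action for every agent whose attempt has just failed.
3. Free agents, in index order, take customers while any remain and begin attempt 1.
4. If $N+1$ customers remain, one is lost.

Each customer who is not lost yields revenue $r>0$. For $k=1$ and $N=0$ this is DHK's model.

### 3.2 Dynamic Programming Formulation

The state $z=(n,\xi)$ is recorded after step 4. The *level* $n\le N$ is the number waiting. The vector $\xi$ records whether each agent is idle, awaiting an expert, or at a given point in an attempt or handoff.

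We charge the transfer fees and $r$ per lost customer. If $L^*$ is the least average cost, the optimal profit rate is $R^*=qr-L^*$. Never transferring earns a positive profit, so $R^*>0$.

Call a period *quiet* if nobody arrives, every attempt that ends succeeds, and all experts are available. Enough quiet periods empty the system under any policy, so this finite model is unichain. By Puterman (1994, §8.4), there is a function $J$ with

$$L^*+J(z)=\mathbb E\min\big[\text{fees}+r\,\mathbf 1\{\text{loss}\}+J(z')\big],\tag{1}$$

and a policy attaining the minimum is average-cost optimal. The expectation is over step 1, the minimum is over the joint action in step 2, and $z'$ is the resulting state.

We call the minimizing actions *optimal*. With terminal cost $J$, they are also optimal throughout a finite shift, as in DHK's Theorem 2. An agent's *decision rule* at attempt $X$ maps everything else observed ($Q$, $A$ and the status of colleagues) to that agent's action.

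## 4 Policy Analysis

We first treat one agent at every queue length. We then introduce a constant-price problem, use it to characterize pooled agents, and examine the boundaries.

### 4.1 Local Properties with One Agent

Let $k=1$, and let $h(Q)$ be the relative cost of a free agent who faces $Q$ customers. Thus $h(0)$ is $J$ at the empty state, and $h(Q)=J(Q-1,\text{starting attempt 1})$ for $Q\ge1$. Put $u(n)=h(n+1)-h(n)$ and define the *price of time* by

$$p(n)=qu(n)-L^*\quad(0\le n\le N),\qquad p(N+1)=p(N)+r-u(N).\tag{2}$$

A *plan* finishes the current request, using the arrivals, outcomes and availabilities seen along the way. It pays a fee $f$ and frees the agent after $T$ periods. Meanwhile $Q_0=Q$ and $Q_{t+1}=\min(Q_t,N)+B_{t+1}$, where $B_t$ indicates an arrival. The cost of the plan is

$$\mathbb E\Big[f+\sum_{t=0}^{T-1}p(Q_t)\Big].\tag{3}$$

Let $U_X(Q)$ be the least cost of a plan that begins with attempt $X+1$, and let $W_A(Q)$ be the cost of a warm transfer. EC.1 shows that the optimal action corresponds to the smallest of $U_X(Q)$, $W_A(Q)$ and $c^c$. We break ties in favor of cold, then warm, transfers, and allow thresholds to be infinite.

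**THEOREM 1a.** *For $k=1$ and every $N$, $0=p(0)\le\dots\le p(N+1)$. There are thresholds $Q^w_0\le Q^w_1$, common to all attempts, such that a cold transfer is preferred to a warm one exactly when $Q\ge Q^w_A$.*

**THEOREM 1b.** *For $k=1$, each attempt $X$ has a threshold $Q^n_X$, independent of $A$, such that the agent cold transfers exactly when $Q\ge\max\{Q^n_X,Q^w_A\}$. An agent who continues at $(Q,A=1)$ also continues at $(Q,A=0)$.*

**THEOREM 1c.** *If $k=1$, $A=1$ and $\tau_w\le\tau_{X+1}$, the agent continues, warm transfers and cold transfers on three consecutive, possibly empty, intervals of $Q$, in that order.*

To recover DHK's Theorem 3, set $N=0$. Then $p(1)=R^*/q$, so

$$W_A(Q)=c^w+R^*\big[\tau_w-1+(1-A)/a+Q/q\big].$$

Comparison with $c^c$ gives their critical profit rates and the ordering of those rates. (The ordering agrees with their Table 2; the two cases in their printed Theorem 3b appear to be interchanged.)

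Also, $U_X(Q)=U_X(0)+QR^*/q$. The agent therefore continues exactly when

$$U_X(0)<\min\{W_A(0),\,c^c-QR^*/q\}.$$

The right side attains its smallest value in at least two of the four states $(Q,A)$, so it takes at most three values. This leaves the continue rule, at most two hybrid rules and one transfer rule.

### 4.2 A Constant Price of Time

Now let $k$ be arbitrary, and consider a single request when time costs $y\ge0$ per period. The costs of warm transferring and continuing are

$$\bar W_A(y)=c^w+y\big[\tau_w+(1-A)/a\big],$$

$$\bar U_X(y)=\tau_{X+1}y+(1-\rho_{X+1})\,\mathbb E_A\min\{\bar U_{X+1}(y),\bar W_A(y),c^c\},\tag{4}$$

with the last term absent for $X=S-1$. The cost $\Phi=\bar U_0$ of a whole request is concave, piecewise linear and strictly increasing, with $\Phi(0)=0$. Define

$$\bar y=\Phi^{-1}(r),\qquad y^*\in\arg\max_{0\le y\le\bar y}\,[q\Phi(y)-ky],\qquad v=\Phi(y^*).$$

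These quantities do not involve $N$ and can be computed in $O(S^2)$ arithmetic operations (EC.2).

A *tie* is an equality $\bar U_X=c^c$, $\bar U_X=\bar W_A$ or $\bar W_A=c^c$, with $1\le X<S$. An *instance* specifies all parameters except $N$. It is **regular** if:

- no linear piece of $\Phi$ has slope $k/q$, so that $y^*$ is unique;
- at most one tie holds at $y^*$, and none holds there if $y^*=\bar y$.

For any $k$, $S$ and durations, Lebesgue-almost every choice of the remaining parameters is regular (EC.2).

The *regret* of an action is its cost at price $y^*$ minus that of the cheapest action. A *protocol* assigns an action to each pair $(X,A)$. Among protocols that use only zero-regret actions, let $\sigma^{slow}$ and $\sigma^{fast}$ have the largest and smallest mean handling times, $t^{slow}$ and $t^{fast}$.

Table 2 lists the three cases of a regular instance. In Cases 1 and 3 there is no tie at $y^*$, so the two protocols coincide. The function $D$ measures distance to the *costly ends* of the queue.

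**Table 2. Cases of a Regular Instance**

| | Case 1 | Case 2 | Case 3 |
|---|---|---|---|
| Price | $y^*=0$ | $0<y^*<\bar y$ | $y^*=\bar y$ |
| Load | $qt^{fast}<k$ | $qt^{fast}<k<qt^{slow}$ | $k<qt^{slow}$ |
| Costly ends | Full | Empty and full | Empty |
| $D(Q)$ | $N-Q$ | $\min(Q,N-Q)$ | $Q$ |

We call an instance **aperiodic** if $k=1$, or $y^*=0$, or the possible handling times under $\sigma^{slow}$ have greatest common divisor one. The last condition holds, for example, whenever $\sigma^{slow}$ waits for an expert with positive probability.

### 4.3 Optimal Policy with Pooled Agents

**THEOREM 2a.** *For every regular, aperiodic instance there is a constant $K$, independent of $N$, such that whenever $D(Q)\ge K$, every optimal action of every agent has zero regret.*

**THEOREM 2b.** *For such an instance, break ties in (1) by a fixed order on joint actions. On the range $D(Q)\ge K$, each agent uses at most four decision rules across all attempts: always continue; warm transfer if $A=1$ and otherwise continue; one rule that always transfers; and the rule of the attempt involved in the tie, if there is one.*

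**THEOREM 2c.** *If also $\tau_1>k$, the long-run fraction of periods with $D(Q)<K$ under this policy is $O(e^{-cN})$ for some $c>0$.*

Thus, away from the costly ends, the queue length and the status of colleagues can affect only how a single tie is resolved. Every other decision can be read from (4), although the state space of (1) grows exponentially in $k$.

### 4.4 Optimal Policy Near the Boundary

Near a full waiting room, the whole distribution of the remaining handling time matters. The comparison between continuing and waiting for an expert can then follow any pattern.

**THEOREM 3.** *For every integer $d\ge1$ there is a regular one-agent instance with the following property. For every $N\ge d$ and every $E\subseteq\{N-d,\dots,N\}$, there is an attempt after which, at $A=0$, the unique optimal action is to warm transfer for $Q\in E$ and to continue on the rest of $\{N-d,\dots,N\}$. At least $2^{d+1}+1$ decision rules occur on these queue lengths.*

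Taking $d=N$ shows that the unrestricted four-rule statement fails for every $N\ge1$. Fixing $d$ shows that the boundary exception persists as $N$ grows. Since $d$ is arbitrary, $K$ must depend on the instance.

## 5 Heuristics

### 5.1 The Half-Full Policy

DHK observe numerically that transferring once the waiting room is half full performs well. In our setting, let the *half-full policy* follow $\sigma^{slow}$ when $Q\le N/2$ and $\sigma^{fast}$ otherwise.

**THEOREM 4.** *Let $\bar R=q(r-v)+ky^*$. For every regular instance there are $C,c>0$ such that, for all $N$, $R^*\le\bar R$ and the half-full policy earns at least $\bar R-Ce^{-cN}$ per period.*

This result does not require aperiodicity.

### 5.2 Numerical Illustration

Take $k=3$, $q=0.51$, $a=0.25$, $r=20$, $c^w=4$, $c^c=8$ and $\tau_w=2$. Let the attempt durations be $(4,3,4,5,11)$, with $\rho_1=\dots=\rho_4=0.6$.

At $y=1$ we have $\bar W_1=6$, $\bar W_0=10$ and $\Phi=6.28$. The slope of $\Phi$ falls there from $5.9712$ to $5.784$. Since $k/q\approx5.882$, it follows that $y^*=1$. Handling times 4 and 7 are both possible, so the instance is aperiodic. Table 3 shows its only tie and the optimal actions.

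**Table 3. Optimal Actions for $K\le Q\le N-K$**

| Failed attempt | $\bar U_X(1)$ | $A=0$ | $A=1$ |
|---|---|---|---|
| 1 | 5.7 | Continue | Continue |
| 2 | 7 | Continue | Warm |
| 3 | 8 | Continue or cold | Warm |
| 4 | 11 | Cold | Warm |

For large $N$, some agent uses all four rules. Otherwise, along a sequence $N\to\infty$, each agent would always resolve the tie in the same way on this range. By Theorem 2c, a subsequence of throughputs would converge both to $q$ and to $j/5.9712+(3-j)/5.784$ for some $j\in\{0,1,2,3\}$. None of these four numbers equals $0.51$.

## 6 Conclusion

With one agent, a waiting room leads to queue-length thresholds for cold transfers. For regular, aperiodic instances, the four-rule structure survives both waiting and pooling at all but a bounded number of queue lengths. At those queue lengths it can fail badly.

Three questions remain open. We have not determined whether aperiodicity can be dropped, how pooled agents optimally resolve the remaining tie, or how the smallest valid $K$ grows with the number of agents.

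# Electronic Companion

## EC.1 Proof of Theorem 1

**Price representation.** Definition (2) says that

$$p(Q)=r\mathbf 1\{Q=N+1\}-L^*+\mathbb E\,h(\min(Q,N)+B)-h(Q).$$

Equation (1) at the empty state gives $p(0)=0$. Iterating (1) until the agent is free shows that an optimal plan minimizes

$$\mathbb E\Big[f+\sum_{t<T}\big(r\mathbf 1\{Q_t=N+1\}-L^*\big)+h(Q_T)\Big].$$

Since $T$ is a stopping time with finite mean, telescoping shows that this equals $h(Q)$ plus (3). The three actions therefore have values $h(Q)+U_X(Q)$, $h(Q)+W_A(Q)$ and $h(Q)+c^c$.

A free agent facing $n+1$ customers starts a request and leaves $n$ waiting. Hence

$$u(n)=U_0(n),\qquad 0\le n\le N.\tag{5}$$

**Monotonicity.** Put $\delta_n=p(n+1)-p(n)$. Then $\delta_N=r-u(N)$, and $\delta_n=q[U_0(n+1)-U_0(n)]$ for $n<N$.

Fix $n<N$. Run one plan for a new request from both $Q_0=n$ and $Q_0'=n+1$, with the same random draws. Always $Q_t'-Q_t\in\{0,1\}$. Before the first arrival the pair is $(n,n+1)$, and from then on $Q_t\ge n+1$. Therefore

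$$q\,\mathbb E\sum_{t<T}[p(Q_t')-p(Q_t)]=\gamma\delta_n+\sum_{j>n}\omega_j\delta_j,\qquad\omega_j\ge0,$$

where

$$\gamma=q\sum_{t\ge0}\mathbb P(T>t,\ B_1=\dots=B_t=0)=\mathbb P(\text{an arrival occurs in periods }1,\dots,T).$$

The second equality holds because $B_{t+1}$ is independent of events decided by period $t$. In particular, $\gamma\le1-\rho_1(1-q)^{\tau_1}<1$.

Using a plan that is optimal from $n+1$ gives

$$(1-\gamma)\delta_n\ge\sum_{j>n}\omega_j\delta_j.$$

A plan that is optimal from $n$ gives the reverse inequality, with its own coefficients. By downward induction, $\delta_N\ge0$ implies that all $\delta_n\ge0$, and $\delta_N\le0$ implies that all $\delta_n\le0$.

In the second case $u(0)\ge u(N)\ge r$. Then $L^*=qu(0)\ge qr$, contradicting $R^*>0$. So $p$ is nondecreasing.

**Thresholds.** Under any fixed plan, $Q_t$ is nondecreasing in $Q_0$. Hence $U_X$ and $W_A$ are nondecreasing. Also $W_1\le W_0$, because $p\ge0$ and waiting lengthens the transfer. Let $Q^w_A$ and $Q^n_X$ be the first points at which $W_A$ and $U_X$ are at least $c^c$. Parts a and b follow.

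If $\tau_w\le\tau_{X+1}$, every continuing plan has $T\ge\tau_w$. Thus

$$U_X(Q)-W_1(Q)=-c^w+\min\mathbb E\Big[f+\sum_{\tau_w\le t<T}p(Q_t)\Big]$$

is nondecreasing. At $A=1$ the agent therefore continues on an initial interval of $Q$. Cold transfers occupy a final interval, which proves part c. ∎

## EC.2 Regularity and Regret

**Computation.** Taking the minimum of a concave piecewise linear function and an affine function adds at most two breakpoints. Each $\bar U_X$ thus has $O(S)$ pieces, and (4) can be evaluated for all $y$ in $O(S^2)$ operations.

**Almost every instance is regular.** There is no tie at $y=0$, where $\bar U_X=0<c^w<c^c$. Fix $a$ and $c^c$, and write $w_A=\tau_w+(1-A)/a$. Ties among $\bar U_{S-1}$, $\bar W_A$ and $c^c$ can occur only at the prices

$$c^c/\tau_S,\qquad c^w/(\tau_S-w_A)\ \ (\text{if }\tau_S>w_A),\qquad (c^c-c^w)/w_A.$$

These are distinct for all but finitely many $c^w$.

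Now proceed through $X=S-2,\dots,1$. We have $\bar U_X(y)=\tau_{X+1}y+(1-\rho_{X+1})\Psi(y)$, where $\Psi$ is piecewise linear, positive for $y>0$, and independent of $\rho_{X+1}$. For all but finitely many $\rho_{X+1}$, the function $\bar U_X$ therefore meets $c^c$, $\bar W_0$ and $\bar W_1$ at finitely many prices, none of them already listed. It cannot meet two of them at one new price, because $\bar W_0>\bar W_1$ for $y>0$ and the prices with $\bar W_A=c^c$ are listed.

Finally, finitely many $r$ put $\bar y$ on the list, and finitely many $q$ make $k/q$ a slope of $\Phi$. Fubini's theorem completes the argument.

**The loads in Table 2.** A protocol that takes cheapest actions at all prices just below $y^*$ has zero regret, by continuity. Its mean handling time is the left slope of $\Phi$. If $y^*>0$, maximality and regularity make this slope exceed $k/q$, so $qt^{slow}>k$. The right slope likewise gives $qt^{fast}<k$ if $y^*<\bar y$.

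**The regret equation.** Let $\phi(\xi_i)$ be the least remaining cost, at price $y^*$, of agent $i$'s request, with $\phi=0$ for an idle agent. Put $H(z)=vn+\sum_i\phi(\xi_i)$, and let $I(z)$ count the idle agents. Over one period, the cost paid plus the change in $H$ has the following parts.

- The arrival contributes $qv$ in expectation.
- Each busy agent contributes $-y^*$ in expectation, by (4), plus the regret of any action taken.
- Starting a request contributes $-v+\Phi(y^*)=0$.
- A loss contributes $r-v$.

Let $g=J-H$, shifted so that $\min g=0$. Let $\varepsilon=L^*-(qv-ky^*)=\bar R-R^*$. Then (1) becomes

$$\varepsilon+g(z)=y^*I(z)+\mathbb E\min\big[\kappa+(r-v)\mathbf 1\{\text{loss}\}+g(z')\big],\tag{6}$$

with the same minimizers. Here $\kappa$ is the sum of the regrets of the actions taken.

Call $y^*I+\kappa+(r-v)\mathbf 1\{\text{loss}\}$ the *period regret*. The same accounting shows that any stationary policy earns $\bar R$ minus its average period regret. Since $v\le r$, period regret is nonnegative, so $\varepsilon\ge0$. A policy that uses zero-regret actions incurs period regret only from states at a costly end.

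From now on, constants depend on the instance but not on $N$, and $C$ may change from line to line.

## EC.3 Proof of Theorem 4

Take $N\ge k$. Choose a reference level $n_0$, equal to $0$ in Case 1, arbitrary in Case 2, and $N+1-k$ in Case 3. Let $\Pi(n_0)$ follow $\sigma^{slow}$ when $Q\le n_0$ and $\sigma^{fast}$ otherwise.

**LEMMA 1.** *There are an integer $m$ and constants $\theta>0$ and $\lambda<1$, independent of $n_0$, with the following property. Put $w=km$. If $|n-n_0|>w$, then during $m$ periods of $\Pi(n_0)$ the level stays on its side of $n_0$, and its final value $n'$ satisfies*

$$\mathbb E|n'-n_0|\le|n-n_0|-1,\qquad \mathbb E\,e^{\theta|n'-n_0|}\le\lambda e^{\theta|n-n_0|}.$$

*Proof.* The level moves by at most $k$ per period. It therefore stays on its side, and one protocol is used throughout.

Suppose $n>n_0+w$, which is impossible in Case 3. All agents stay busy under $\sigma^{fast}$. By the elementary renewal theorem, they start $km/t^{fast}+o(m)$ requests in expectation, uniformly over the finitely many $\xi$. Expected arrivals are $qm$, and losses only lower the level.

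Suppose $n<n_0-w$, which is impossible in Case 1. No customer is lost. Each agent's handling times under $\sigma^{slow}$ are i.i.d., and idling only postpones starts. Expected starts are thus at most $km/t^{slow}+o(m)$.

By Table 2, a large $m$ gives the first inequality. For the second, use $e^x\le1+x+x^2$ for $|x|\le1$, with $\theta=1/(2w^2)$ and $\lambda=1-\theta/2$. ∎

Take $n_0=\lfloor N/2\rfloor$ in Case 2. Then $\Pi(n_0)$ is the half-full policy in all three cases. For $F=e^{\theta|n-n_0|}$, Lemma 1 gives

$$\mathbb E F'\le\lambda F+e^{2\theta w}$$

from every state, where $F'$ is the value $m$ periods later. The stationary mean of $F$ is therefore at most $e^{2\theta w}/(1-\lambda)$.

Each costly end is at distance at least $N/2-k$ from $n_0$. By Markov's inequality, the policy's average period regret is at most $Ce^{-\theta N/2}$. Enlarging $C$ covers $N<k$. This proves Theorem 4, and also

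$$0\le\varepsilon\le Ce^{-\theta N/2}.\tag{7}$$

∎

## EC.4 Proof of Theorem 2

We show that $g$ is uniformly small away from the costly ends. To do so, we steer the system, with little regret, to a state at which $g$ is nearly zero.

Let $\beta>0$ be a lower bound on the probability of every possible outcome of step 1, and let $\kappa_0$ be the smallest positive regret of an action. Put $\bar\tau=1+\max\{\tau_w,\tau_1,\dots,\tau_S\}$. Every agent is free at least once in any $\bar\tau$ consecutive quiet periods.

A *target* $z_0$, with level $n_0$, is one of the following states.

- Case 1: the empty state.
- Case 2: any state in which all agents are in attempt 1.
- Case 3: the state with level $N+1-k$ in which all agents have just begun attempt 1.

**LEMMA 2.** *There is an integer $m'$ with the following property. Put $K_0=w+km'+1$. If $z_0$ is a target with $D(n_0)\ge K_0$, then from any state with $|n-n_0|\le w$, protocol $\sigma^{slow}$ reaches $z_0$ within $m'$ periods with probability at least $\beta^{m'}$.*

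*Proof.* It suffices to construct a possible path of bounded length. We may ignore the costly ends, because the choice of $K_0$ keeps such a path away from them. In Case 1, use quiet periods.

In Cases 2 and 3, suppose that in $z_0$ agent $i$ began its request $e_i<\tau_1$ periods earlier. There is a bounded $M_0$ such that every agent $i$ can start a request in period $M_0-e_i$. For $k=1$, use the agent's next start. For $k\ge2$, aperiodicity implies that every large integer is a sum of possible handling times, so any large $M_0$ works.

Since $t^{slow}>k/q>k$, some handling time $\ell>k$ is possible. After these starts, let every agent handle $j$ requests of length $\ell$. In period $M=M_0+j\ell$ the agents' activities match $z_0$. It remains to match the level.

In Case 2, the number of starts is $\nu=\nu_0+jk$, with $\nu_0$ bounded. A bounded $j$ gives $w\le\nu\le M-w$. Then $0\le n_0-n+\nu\le M$, and we let exactly $n_0-n+\nu$ customers arrive.

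In Case 3, let a customer arrive in every period. Between consecutive common starts, the level changes by the map $n\mapsto\min(n+\ell,N+1)-k$. It begins within a bounded distance of $N+1-k$, so it reaches that value after boundedly many rounds. ∎

**LEMMA 3.** *Let $z_0$ be a target with $D(n_0)\ge K_0$. From every state $z=(n,\xi)$, some policy using only zero-regret actions reaches $z_0$ in expected time at most $CN$. Moreover,*

$$g(z)\le g(z_0)+Ce^{-\theta\min\{D(n),D(n_0)\}}.\tag{8}$$

*The constant $C$ is the same for all such targets.*

*Proof.* Proceed in stages until $z_0$ is reached. If the current level is more than $w$ from $n_0$, run $\Pi(n_0)$ for $m$ periods, and call this an *upper* or *lower block* according to the side. Otherwise run $\sigma^{slow}$ for $m'$ periods, and call this a *trial*.

By Lemma 2, the expected number of trials is at most $\beta^{-m'}$. A trial raises the distance to $n_0$ by at most $km'$, and a block lowers it by at least one in expectation. The expected number of blocks is thus at most $N+km'\beta^{-m'}$, which gives the time bound.

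Trials do not reach a costly end. To bound the regret in blocks, let $F^+(x)=e^{\theta(x-n_0)^+}$ at level $x$. An upper block contracts $F^+$ by the factor $\lambda$ in expectation. A lower block leaves it at 1, and a trial leaves it at most $e^{\theta K_0}$. Summing over stages gives

$$(1-\lambda)\,\mathbb E\sum_{\text{upper blocks}}F^+(\text{starting level})\le F^+(n)+e^{\theta K_0}\beta^{-m'}\le CF^+(n).$$

A block can lose customers only if it is an upper block starting at level $N-w$ or above. The expected number of losses in blocks is therefore at most $Ce^{-\theta(N-\max(n,n_0))}$.

Similarly, a block can contain idling only if it is a lower block starting at level $w$ or below. The same argument with $e^{\theta(n_0-x)^+}$ bounds expected idling in blocks by $Ce^{-\theta\min(n,n_0)}$.

The total expected period regret is thus at most the last term of (8). By (6) and $\varepsilon\ge0$, the sum of $g$ and the accumulated period regret is a submartingale. Optional stopping gives (8). ∎

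**LEMMA 4.** *Fix an integer $K_1\ge K_0$. For all large $N$ one can choose a target $z_0$ with $D(n_0)\ge K_1$, in such a way that $g(z_0)\to0$ as $N\to\infty$.*

*Proof.* Start from a state with $g=0$.

*Case 2.* Put $M=2K_1\bar\tau$, and let $z^0,z^1,\dots,z^{M+1}$ be the states along a run of quiet periods. All terms in (6) are nonnegative, so

$$\varepsilon+g(z^t)\ge y^*I(z^t)+\beta g(z^{t+1}).$$

Since $M$ is fixed and $\varepsilon\to0$, induction gives $g(z^t)\to0$ along the run. As $y^*>0$, it follows that $I(z^t)=0$ for all $t\le M$ once $N$ is large.

Every freed agent therefore takes a customer, and the level falls by at least one in every $\bar\tau$ periods. The midpoint state $z^{M/2}$ has level at most $N-K_1$. Its level is also at least $K_1$, because the second half of the run lowers it by that much. All its agents are in attempt 1, so it is the required target.

*Cases 1 and 3.* The target is fixed, and $D(n_0)\ge N+1-k$. The zero-regret protocol is unique. By Lemma 3 and Markov's inequality, it reaches $z_0$ by time $t=\lceil4CN\rceil$ with probability at least $3/4$.

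Run an optimal policy until the earlier of $t$ and the hitting time of $z_0$, and call this time $T$. By (6),

$$\mathbb E[\text{period regret up to }T]+\mathbb E\,g(z_T)=\varepsilon\,\mathbb ET\le\varepsilon t.$$

The policy departs from the protocol by time $T$ with probability at most $\varepsilon t/\kappa_0$. By (7), this is below $1/4$ for large $N$. Under common random draws, the optimal policy therefore reaches $z_0$ by time $t$ with probability at least $1/2$. Hence $g(z_0)\le2\varepsilon t\to0$. ∎

**Part a.** Choose $K_1\ge K_0$ so that $Ce^{-\theta K_1}<\kappa_0/2$, with $C$ from (8). By Lemmas 3 and 4 there is an $N_1$ such that

$$g(z)<\kappa_0\qquad\text{whenever }N\ge N_1\text{ and }D(n)\ge K_1.$$

Set $K=\max\{K_1+k,N_1+1\}$ and suppose $D(Q)\ge K$. This forces $N\ge N_1$.

A joint action with zero regret causes no costly loss and leads to a level $n'$ with $D(n')\ge K_1$. Its value inside the minimum in (6) is less than $\kappa_0$. A joint action containing a positive-regret action has value at least $\kappa_0$, because $g\ge0$. It cannot be optimal.

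**Part b.** At most one attempt is involved in a tie. At every other attempt $X$, part a shows that the agent continues exactly when

$$\bar U_X(y^*)<\min\{\bar W_A(y^*),c^c\}.$$

Since $\bar W_1\le\bar W_0$, the agent transfers for neither value of $A$, for $A=1$ only, or for both. In the middle case $\bar W_1<\bar U_X<c^c$, so the transfer is warm.

In the last case, every minimizing joint action has this agent transfer. The fees and next state of such a joint action do not involve $X$. The set of minimizers, and hence the selected action, is therefore the same for all such $X$. This gives three rules, and the tied attempt adds at most one.

**Part c.** A period with $D(Q)<K$ follows a state with $D(n)\le K$. Near a costly empty end, a bounded run of quiet periods forces idling. Near a costly full end, $M$ consecutive arrivals force a loss as soon as $M-k\lceil M/\tau_1\rceil>K$. Such an $M$ exists because $\tau_1>k$.

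So there are constants $M'$ and $\alpha>0$ such that, from every state with $D(n)\le K$, the expected period regret over the next $M'$ periods is at least $\alpha$. In stationarity this gives $\alpha\,\mathbb P(D(n)\le K)\le M'\varepsilon$, and (7) completes the proof. ∎

## EC.5 Proof of Theorem 3

We build the attempts for the prices $p^0(Q)=r\mathbf 1\{Q=N+1\}$, and then make the true prices close to $p^0$. Fix $q$, $a$ and $r$.

**Costs under $p^0$.** Start from $Q=N-j$ with $0\le j\le d$. A duration $T$ that is independent of arrivals costs

$$rq\sum_{t\ge1}\mathbb P(T>t)\,b_t(j),\qquad b_t(j)=\mathbb P\big(\mathrm{Bin}(t-1,q)\ge j\big).$$

From $Q=N+1$ it costs $r$ more than from $Q=N$. These formulas do not involve $N$.

Any $d+1$ consecutive vectors $b_t\in\mathbb R^{d+1}$ form a basis. To see this, note that a nontrivial combination of the sequences $t\mapsto b_t(j)$ has the form $\alpha+(1-q)^tP(t)$, where $\deg P<d$ and $(\alpha,P)\ne(0,0)$. This sequence satisfies a linear recurrence of order $d+1$. If it vanished at $d+1$ consecutive times, it would vanish thereafter, forcing $\alpha=0$ and $P=0$.

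Since $b_t(j)\to1$, we can choose $\tau_w>d$ such that

$$\sum_{1\le t<\tau_w}b_t(j)>2/a\qquad(0\le j\le d).\tag{9}$$

**One group of attempts per pattern.** For each $e\in\{-1,1\}^{d+1}$, solve $\sum_{i=1}^{d+1}x_ib_{\tau_w+i}=e$, and put $x_i=0$ for $i>d+1$. Form a group of $G>d+1$ attempts. The first lasts $\tau_w+1$ periods and the others last one period.

Choose success probabilities so that the first $i$ attempts of the group all fail with probability $(1-a)^i+\eta x_i$ for $i<G$, and the last attempt surely succeeds. Take $\eta>0$ so small that $2\eta<b_{\tau_w}(d)$ and, in every group, the success probabilities before the last lie in $(a/2,1)$. Take $c^c$ larger than every warm-transfer cost.

After a failure inside the group, continuing to the end takes at most $2/a$ periods in expectation. By (9), continuing is then strictly optimal for both values of $A$ and all $Q\ge N-d$.

Let $X$ be the attempt just before the group. A warm transfer at $A=0$ lasts beyond $\tau_w+i$ with probability $(1-a)^i$. Therefore, as vectors indexed by $j$,

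$$U_X-W_0=rq\eta\,e-c^w-rq\sum_{i\ge G}(1-a)^ib_{\tau_w+i}.$$

Choose $G$ large and $c^w$ small, so that the last two terms total less than $rq\eta$ in absolute value. Then $U_X-W_0$ has the sign pattern $e$. Moreover,

$$W_0-W_1\ge rq\,b_{\tau_w}(d)>2rq\eta>|U_X-W_0|,$$

so a warm transfer is strictly optimal at $A=1$.

Place the $2^{d+1}$ groups in sequence after an initial attempt with $\tau_1=1$. The attempts preceding the groups give $2^{d+1}$ distinct rules. The always-continue rule inside the groups is one more.

**The true prices.** One available plan cold transfers if attempt 1 fails. By (5), (2) and Theorem 1a, for $n\le N$,

$$0\le u(n)\le p(n)+(1-\rho_1)c^c,\qquad 0\le p(n)\le qu(n).$$

Hence $u(n)\le(1-\rho_1)c^c/(1-q)$. By (2), $p\to p^0$ as $\rho_1\to1$, uniformly in $N$ and in the later success probabilities.

For $Q\ge N-d$, the costs $U_X(Q)$ and $W_A(Q)$ are continuous functions of the real parameters and of $p(N-d),\dots,p(N+1)$. These functions depend on $Q$ and $N$ only through $N-Q$.

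The finitely many comparisons above are strict. They therefore persist, for all $N\ge d$, when $\rho_1$ and the success probabilities ending the nonfinal groups are set slightly below one. They also persist under small changes in all the real parameters. The resulting open set contains a regular instance, by EC.2. ∎
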